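# UNBIASED ESTIMATES FROM ONE TRAJECTORY OF AN UNKNOWN MARKOV CHAIN

Claude

*Autonomous unpublished manuscript*

*Abstract.* We observe a function of one trajectory of a positive Harris recurrent Markov chain whose transition law, regeneration times and rate of convergence are unknown. We construct a single estimate, with a random sample size, which is exactly unbiased for the equilibrium mean (whenever this is finite) for every such chain and almost every starting point. More generally, a continuous functional of the equilibrium distribution, defined on a family stable under approximation from below, has such an estimate if and only if it has finite variation along increasing sequences of measures. A function of the mean qualifies if and only if it is locally Lipschitz. A density can be estimated without bias if a modulus of continuity is known, but not on the class of all analytic densities. The exceptional starting points cannot be removed, and no moment of order greater than one can be guaranteed.

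2020 *Mathematics Subject Classification*: Primary 62M05; Secondary 62L12, 62G07, 65C05.

*Key words and phrases*: unbiased estimate, randomized estimate, Harris chain, initial transient, regeneration, probability density function.

**1. Introduction and notation.** Rosenblatt [15] showed that a sample of fixed size admits no unbiased nonparametric estimate of a density. Rychlik [16, 17] overcame this kind of obstacle for independent observations by evaluating one randomly chosen term of a telescoping series. Through the work of McLeish [11] and Rhee and Glynn [14], the same device has become a standard tool of simulation.

One of its main uses is to remove the bias of a Markov chain started out of equilibrium. The known methods rely on information about the chain. Glynn and Rhee [6] and Jacob, O'Leary and Atchadé [7] simulate coupled copies of it. Blanchet, Glynn and Pei [5] use observed regeneration cycles with moments of order greater than three. An exact draw from equilibrium can be extracted from a trajectory of an irreducible chain with a known finite state space (Asmussen, Glynn and Thorisson [3], Lovász and Winkler [10]). By [3], this is impossible for the class of all chains on a countably infinite space.

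We show that unbiased estimation of equilibrium means needs none of this information. We also determine which continuous functionals can be estimated in the same generality.

Let $\xi_0,\xi_1,\dots$ be a positive Harris recurrent chain, possibly periodic, with invariant distribution $\pi$. All measurable spaces are assumed countably generated. Put $\sigma_B=\min\{i\ge1:\xi_i\in B\}$. The initial distribution is called *admissible* if

$$E\ln\ln(e+\sigma_B)<\infty\quad\text{whenever }\pi(B)>0. \tag{1}$$

For $\pi$-almost every starting point, even the means $E\sigma_B$ are all finite [12, Theorem 11.0.1]. Hence almost every starting point is admissible.

We observe $X_i=H(\xi_i)$, $i\ge1$, where $H$ is a measurable map into a given space $S$. When (1) holds, we call this sequence a *Markov record*, and $P=\pi\circ H^{-1}$ its *equilibrium distribution*. The chain, its state space, its initial distribution and $H$ are all unknown. We write $P\varphi=\int\varphi\,dP$.

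An *estimate* consists of a stopping time $\tau$ and a statistic $T$ of $X_1,\dots,X_\tau$. Both may use independent randomization. Let $g$ be a real functional on a family $\mathcal F$ of distributions on $S$. The estimate is *unbiased* if

$$\tau<\infty\ \text{ a.s.},\qquad E|T|<\infty,\qquad ET=g(P)$$

for every Markov record with $P\in\mathcal F$. If such an estimate exists, $g$ is called *estimable*.

Our estimates have the form used in [17]. Let $Z_0,Z_1,\dots$ be bounded, possibly randomized statistics, each based on a fixed number of observations. Let $N$ be independent of them, with $\Pr(N=k)=p_k>0$ for $k\ge1$, and set

$$T=Z_0+\frac{Z_N-Z_{N-1}}{p_N}. \tag{2}$$

Suppose that

$$\sum_{k\ge1}E|Z_k-Z_{k-1}|<\infty\quad\text{and}\quad Z_k\to g(P)\text{ in probability}. \tag{3}$$

Then $Z_k\to g(P)$ in $L_1$, and Fubini's theorem gives

$$ET=g(P),\qquad E|T-g(P)|\le E|Z_0-g(P)|+\sum_{k\ge1}E|Z_k-Z_{k-1}|. \tag{4}$$

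Condition (3) is usually derived from a rate of convergence of $Z_k$ to its limit. Here there is no such rate, because a chain may enter rare and very long excursions. We shall see that longer trajectories essentially only reveal more of the equilibrium mass. This monotonicity takes the place of a rate.

For a finite nonzero measure $m$ on $S$, write $|m|=m(S)$ and $\bar m=m/|m|$. The notation $m_j\uparrow m$ means that $m_1\le m_2\le\dots$ are nonzero measures whose setwise limit $m$ is finite. A sequence $(a_j)$ has *finite variation* if $\sum|a_{j+1}-a_j|<\infty$.

Let $P_n$ be the empirical distribution of $X_1,\dots,X_n$, and put

$$s_j=2^{5^j},\qquad n_j=s_j^4,\qquad j\ge1 .$$

Cut the positive integers into consecutive blocks $I_1,I_2,\dots$, where $I_k$ has $4^k$ elements. Choose $J_k$ uniformly from $I_k$, independently of the data, and define

$$\hat P_k=P_{n_{J_k}}.$$

The results are stated and discussed in Section 2, the main one being Theorem 1. Section 3 contains the proofs.

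**2. Results and discussion.** As in [17], we separate a stochastic term from a deterministic one. The first proposition handles the stochastic term for all chains at once.

PROPOSITION 1. *For every Markov record there are nonrandom measures $m_j\uparrow m$, with $\bar m=P$, such that the numbers*

$$\varepsilon_j=\sup_{|\varphi|\le1}E|P_{n_j}\varphi-\bar m_j\varphi|$$

*have a finite sum $C$. The supremum is over measurable functions.*

The sequence $(\varepsilon_j)$ depends on the unknown chain. The random choice of $J_k$ turns its summability into a known rate:

$$E\varepsilon_{J_k}\le C4^{-k}. \tag{5}$$

Conversely, every increasing sequence of measures can be imitated by a chain. This restricts all estimates, including those whose stopping time depends on the data.

PROPOSITION 2. *Let $g$ be estimable on an arbitrary family $\mathcal F$. If $m_j\uparrow m$, and $\bar m$ and all $\bar m_j$ belong to $\mathcal F$, then $g(\bar m_j)\to g(\bar m)$ and*

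$$\sum_{j\ge1}|g(\bar m_{j+1})-g(\bar m_j)|<\infty. \tag{6}$$

We call $\mathcal F$ *stable* if $m_j\uparrow m$ and $\bar m\in\mathcal F$ imply $\bar m_j\in\mathcal F$ for all large $j$. Examples are the families of all distributions, of all absolutely continuous distributions, and of all distributions with a given moment finite.

We call $g$ *continuous* if it is continuous on $\mathcal F$ for some pseudometric

$$d(P,Q)=\sum_{i\ge1}2^{-i}|Ph_i-Qh_i|. \tag{7}$$

Here the $h_i$ are measurable and $|h_i|\le w$, where $w$ is a finite measurable function with $Pw<\infty$ for all $P\in\mathcal F$. This covers weak continuity on a separable metric space, as well as continuous functions of finitely many moments.

THEOREM 1. *A continuous functional $g$ on a stable family $\mathcal F$ is estimable if and only if (6) holds whenever $m_j\uparrow m$ and $\bar m,\bar m_1,\bar m_2,\ldots\in\mathcal F$. In that case there is an unbiased estimate of the form (2), whose sample size is independent of the observations.*

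For functions of the mean the criterion becomes explicit, and continuity need not be assumed.

COROLLARY 1. *Let $G$ be a real function on an open set $O\subset\mathbb R^l$, and let $\mathcal F$ consist of all distributions on $\mathbb R^l$ with a finite mean lying in $O$. Then $G(\int x\,dP)$ is estimable if and only if $G$ is locally Lipschitz.*

*In particular, there is one estimate which, applied to $h(\xi_1),h(\xi_2),\dots$, is unbiased for $\pi h$ for every positive Harris chain, every $h\in L_1(\pi)$ and every admissible start.*

Thus variances, correlation coefficients and ratios of means are estimable wherever they are defined. The function $|\pi h-\frac12|^{1/2}$ is not, although for independent coin tosses every continuous function of the success probability has an unbiased estimate (Keane and O'Brien [9]).

For bounded $h$ the estimate is particularly simple. The sequence $\bar m_jh$ has finite variation, so by Proposition 1 we may take the ordinary averages $Z_k=P_{n_{k+1}}h$ in (2).

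The total variation distance between $\bar m_j$ and $\bar m_{j+1}$ is at most $(|m_{j+1}|-|m_j|)/|m_1|$. Therefore (6) holds for every functional that is Lipschitz in total variation. For example, Theorem 1 applies to Kendall's tau on the distributions with continuous marginals.

The next result requires neither continuity nor stability.

THEOREM 2. *Let $\varphi_1,\varphi_2,\dots$ be nonnegative measurable functions on $S$. Then $g(P)=\sup_iP\varphi_i$ has an unbiased estimate of the form (2) on the family where it is finite.*

This brings us back to the problem of [17]. For a density $f$ on the line, put

$$\omega(f,x;a)=\sup_{0\le t\le a}\left|\tfrac12[f(x+t)+f(x-t)]-f(x)\right| .$$

COROLLARY 2. (a) *Let $\omega_0$ be a known bounded function on $(0,1]$ which tends to zero at the origin. Then $f(x)$ is estimable on the family of equilibrium densities satisfying $\omega(f,x;a)\le\omega_0(a)$ for $0<a\le1$.*

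(b) *The value $f(x)$ is not estimable on the family of all positive real-analytic densities.*

For independent data, Rychlik's estimate is unbiased under the Dini condition $\int_0^a t^{-1}\omega(f,x;t)\,dt<\infty$, with no bound given in advance. For Markov records any bound given in advance suffices, however slowly it decreases, whereas analyticity without a bound does not. For limits on consistent density estimation from general ergodic data, see Adams and Nobel [1].

The variation in (6) also determines the best possible risk. We show this for $S=\{0,1\}$ and $g(P)=P\{1\}$. For $M\ge1$, let $\mathcal C_M$ be the class of binary Markov records which consist, from time 1 on, of independent identically distributed cycles of mean length at most $M$.

PROPOSITION 3. *Among the estimates that are unbiased on $\mathcal C_M$,*

$$\inf_T\sup_{\mathcal C_M}E|T-P\{1\}|=\begin{cases}2-2/M,&1\le M\le4,\\[2pt] \frac32+\frac12\ln(M/4),&M\ge4.\end{cases} \tag{8}$$

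*The infimum is approached by estimates (2) that are unbiased for all binary Markov records.*

Our estimates take very large samples with very small probabilities, and we do not offer them as practical algorithms. Their other defects are shared by all unbiased estimates.

PROPOSITION 4. *Let $T$ be unbiased for $P\{1\}$ for all binary Markov records. Then:*

(a) *$\Pr(T<0)>0$ for some record;*

(b) *for some record, $E|T|^p=\infty$ for every $p>1$;*

(c) *there are a positive Harris chain on a countable space, a binary function of it, and a starting point (necessarily inadmissible) for which $E(|T|;\tau<\infty)=\infty$.*

Part (a) is closely related to the negative results of [3] and of Jacob and Thiery [8]. Our proofs of necessity iterate their idea of a rare perturbation which the estimate does not notice before it stops.

Finally, the bias correction can be attached to any bounded statistic while hardly ever changing its value.

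COROLLARY 3. *Let $g$ be estimable by Theorem 1 or 2. Let $\theta_n$ be a bounded statistic of $X_1,\dots,X_n$, and let $\delta_n\in(0,1)$. Then there are unbiased estimates $T_n$, with expected sample sizes at most $n+\delta_n$, such that $\Pr(T_n\ne\theta_n)\le\delta_n$ and*

$$E|T_n-g(P)|\le2E|\theta_n-g(P)|+o(1)$$

*for every Markov record with $P\in\mathcal F$.*

In particular, $T_n$ inherits $L_1$ consistency from $\theta_n$. If $\delta_n\to0$, it inherits every limit distribution as well.

**3. Proofs.** We first recall the regenerative structure of a Harris chain, due to Athreya and Ney [4] and Nummelin [13]. It enters the analysis only, and the estimates do not use it.

LEMMA 1. *On an extended probability space, a Markov record splits into an initial segment of length $D\ge0$ and consecutive cycles of lengths $L_1,L_2,\ldots\ge1$. The cycles are identically distributed and one-dependent. With $L=L_1$, we have $EL<\infty$ and $E\ln\ln(e+D)<\infty$. If $m(B)$ is the expected number of terms of a cycle that lie in $B$, then $\bar m=P$.*

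Proof. Let $K$ be the transition kernel. By [12, Theorems 5.2.2 and 11.0.1], there are a set $\Gamma$ with $\pi(\Gamma)>0$, an integer $r\ge1$, a number $\alpha\in(0,1)$ and a distribution $\lambda$ such that

$$c=\sup_{z\in\Gamma}E_z\sigma_\Gamma<\infty,\qquad K^r(z,\cdot)\ge\alpha\lambda\quad\text{for }z\in\Gamma .$$

We use the splitting construction of [2, Section VII.3]. A trial is made at the first visit to $\Gamma$. Each further trial is made at the first visit to $\Gamma$ at least $r$ steps after the preceding trial. A trial succeeds with probability $\alpha$, regardless of the past. In that case the state $r$ steps later is drawn from $\lambda$ and opens a new cycle. The resulting cycles are identically distributed and one-dependent, and their expected occupation measure is a finite multiple of $\pi$.

It remains to bound $D$. The $r$th return to $\Gamma$ takes at least $r$ steps, so the conditional mean time from one trial to the next is at most $rc$. The expected number of trials up to the first success is $1/\alpha$. Hence $D\le\sigma_\Gamma+W$ with $EW\le rc/\alpha$. The function $\ln\ln(e+t)$ is increasing, subadditive and at most $t$, so (1) completes the proof. ■

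**Proof of Proposition 1.** For an integer $s$, let $m^{(s)}(B)$ be the expected number of terms of a cycle in $B$, counted only on the event $L\le s$. These measures increase to $m$.

Fix $s$ with $m^{(s)}\ne0$, put $n=s^4$, and take $|\varphi|\le1$. The function $\psi=\varphi-\bar m^{(s)}\varphi$ satisfies $|\psi|\le2$ and $m^{(s)}\psi=0$. Let $V_i$ be the sum of $\psi$ over the $i$th cycle if $L_i\le s$, and zero otherwise. Then $EV_i=0$ and $|V_i|\le2s$. The $V_i$ with odd indices are independent, as are those with even indices. Doob's inequality, applied to each group, gives

$$E\max_{l\le n}\Big|\sum_{i\le l}V_i\Big|\le8s\sqrt n .$$

Only the first $n$ cycles can meet the times $1,\dots,n$. We split these times into the initial segment, the complete cycles of length at most $s$, at most one incomplete cycle of that kind, and the longer cycles. This yields

$$n|P_n\psi|\le2\min(D,n)+\max_{l\le n}\Big|\sum_{i\le l}V_i\Big|+2s+2\sum_{i\le n}\min(L_i,n)I(L_i>s).$$

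We have $\min(D,n)\le s+nI(D>s)$ and

$$E(\min(L,n);L>s)\le E(L;s<L\le s^5)+s^4\Pr(L>s^5)\le E(L;s<L\le s^5)+\frac{EL}{s}.$$

Therefore

$$E|P_n\varphi-\bar m^{(s)}\varphi|\le\frac{12+2EL}{s}+2\Pr(D>s)+2E(L;s<L\le s^5). \tag{9}$$

Let $j_0$ be the first index with $m^{(s_{j_0})}\ne0$. Put $m_j=m^{(s_j)}$ for $j\ge j_0$, and $m_j=m_{j_0}$ for $j<j_0$. For $j<j_0$ we use $\varepsilon_j\le2$, and for $j\ge j_0$ we use (9) with $s=s_j$.

The first terms in (9) are clearly summable over $j$. The second terms are summable because $E\ln\ln(e+D)<\infty$. Since $s_j^5=s_{j+1}$, the third terms add up to at most $2EL$. ■

For a record in $\mathcal C_M$ we can run this proof with its own cycles and $D=0$. Then $C$ is bounded by a constant $C_M$ depending only on $M$, and

$$|m|\le M,\qquad |m_j|\ge\Pr(L\le s_j)\ge1-M/s_j. \tag{10}$$

All the negative results rest on the next lemma.

LEMMA 2. *Let $T$ be unbiased for $g$ on $\mathcal F$. Let $m_j\uparrow m$ with $\bar m$ and all $\bar m_j$ in $\mathcal F$, and let $\eta_j>0$. Then there are a Markov record with equilibrium distribution $\bar m$ and events $A_1\subset A_2\subset\dots$ such that*

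$$\Pr(A_j^c)\le\eta_j,\qquad|E(T;A_j)-g(\bar m_j)|\le\eta_j,\qquad j\ge1. \tag{11}$$

*This record, and all records on which unbiasedness is used, consist from time 1 on of independent identically distributed cycles of mean length at most $|m|/|m_1|$.*

Proof. Put $\nu_1=m_1$ and $\nu_i=m_i-m_{i-1}$ for $i\ge2$. We shall choose numbers $1=q_1\ge q_2\ge\dots>0$. For $r=1,2,\dots,\infty$, let $\lambda_r$ be the distribution on $S\times\mathbb N$ proportional to $\sum_{i\le r}q_i\,\nu_i\times\delta_i$.

The $r$th chain lives on the pairs $(x,i)$ with $i\le r$. From $(x,i)$ it jumps, with probability $q_i$, to a state drawn from $\lambda_r$. Otherwise it stays where it is. It starts in $S\times\{1\}$, and we observe its first coordinate.

The measure $\sum_{i\le r}\nu_i\times\delta_i$ is invariant, so the equilibrium distribution is $\bar m_r$, where $m_\infty=m$. Since $q_1=1$, a jump occurs at the first step. The holding periods are independent identically distributed cycles of mean length

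$$\frac{|m_r|}{\sum_{i\le r}q_i|\nu_i|}\le\frac{|m|}{|m_1|}.$$

The distribution $\lambda_r$ is equivalent to the invariant measure. Hence the chain is positive Harris, and by Wald's identity every set of positive invariant measure has a finite mean hitting time. We thus obtain Markov records. Write $E_r$ for the corresponding expectations. For finite $r$, they depend only on $q_1,\dots,q_r$.

The total variation distance between $\lambda_r$ and $\lambda_\infty$ is at most $\beta_r=q_{r+1}|m|/|m_1|$. So the chains numbered $r$ and $\infty$ can be coupled to agree for $b$ steps with probability at least $1-b\beta_r$.

Suppose that $q_1,\dots,q_r$ have been chosen. Take an integer $b_r>b_{r-1}$, where $b_0=0$, so large that the event $A_r=\{\tau\le b_r,\ |T|\le b_r\}$ satisfies

$$E_r(1+|T|;A_r^c)\le\eta_r/2 .$$

Then take $q_{r+1}\in(0,q_r]$ so small that $2b_r^2\beta_r\le\eta_r/2$.

Both $I(A_r)$ and $TI(A_r)$ are bounded by $b_r$, and they depend only on the randomization and the first $b_r$ observations. Their expectations under $E_r$ and $E_\infty$ therefore differ by at most $\eta_r/2$. Since $E_rT=g(\bar m_r)$, the record numbered $\infty$ satisfies (11). ■

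These chains have a coordinate on which $g$ does not depend, but the proof remains valid if that coordinate is observed too. Moreover, the law of the record is the same for all starting points in $S\times\{1\}$, a set of positive invariant measure. Proposition 2 therefore holds even if unbiasedness is required only for almost every starting point.

**Proof of Proposition 2.** Apply Lemma 2 with $\eta_j=2^{-j}$. The sequence $E(T;A_j)$ tends to $ET=g(\bar m)$, and its variation is at most $E|T|<\infty$. By (11), it differs from $g(\bar m_j)$ by a summable sequence. ■

**Proof of Theorem 1.** Necessity follows from Proposition 2. For sufficiency we construct statistics satisfying (3).

*Construction.* Put $S_k=\{w\le k\}$. After multiplying $w$ and the $h_i$ by a constant, we may assume that $S_1$ contains a point $x_0$. Let $\hat Q_k=\hat P_k(\,\cdot\mid S_k)$, with $\hat Q_k=\delta_{x_0}$ if $\hat P_k(S_k)=0$, and put

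$$B_k=\{Q\in\mathcal F:d(Q,\hat Q_k)<1/k\}.$$

Start with $Z_0=0$. At step $k\ge1$, let $u$ be the number of earlier updates. We make an *update*, setting $Z_k=\sup_{B_k}g$, if

$$B_k\ne\emptyset,\qquad\sup_{B_k}|g|\le k,\qquad\sup_{B_k}g-\inf_{B_k}g\le2^{-u}. \tag{12}$$

Otherwise we set $Z_k=Z_{k-1}$. Clearly $|Z_k|\le k$. The space $(\mathcal F,d)$ is separable, $B_k$ is open and $g$ is continuous. The extrema can therefore be taken over a fixed countable dense set, so $Z_k$ is measurable.

*The deterministic term.* Fix a record with $P\in\mathcal F$, and take $m_j\uparrow m$ from Proposition 1. For large $k$ and $j\in I_k$, let $Q_{k,j}=\bar m_j(\,\cdot\mid S_k)$.

For any choice of indices $j_k\in I_k$, the restrictions of $m_{j_k}$ to $S_k$ increase to $m$. Consequently $\bar m_{j_k}(S_k)\to1$. By dominated convergence $d(Q_{k,j_k},P)\to0$, and by stability $Q_{k,j_k}\in\mathcal F$ for large $k$. Since we may choose the least favourable index in each block, these statements hold uniformly in $j\in I_k$. Thus there is $k_1$ such that

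$$\bar m_j(S_k)\ge\tfrac12\quad\text{and}\quad Q_{k,j}\in\mathcal F\qquad\text{for }k\ge k_1,\ j\in I_k .$$

We also have

$$V:=\sum_{k\ge k_1}\ \max_{j\in I_k,\ j'\in I_{k+1}}|g(Q_{k+1,j'})-g(Q_{k,j})|<\infty. \tag{13}$$

Indeed, a single choice of indices attains all the maxima with even $k$, and another attains those with odd $k$. Assumption (6) applies to both.

Write $Q_k=Q_{k,J_k}$ for $k\ge k_1$. Then $g(Q_k)\to g(P)$, and this sequence has variation at most $V$. In particular $|g(Q_k)|\le|g(P)|+V$.

*The stochastic term.* Let $k\ge k_1$ and $\Delta=\hat P_k-\bar m_{J_k}$. Whether or not $\hat P_k(S_k)$ vanishes,

$$\bar m_{J_k}(S_k)\,(\hat Q_kh_i-Q_kh_i)=\Delta(h_iI_{S_k})-(\hat Q_kh_i)\,\Delta(S_k).$$

Since $|h_i|\le k$ on $S_k$, (5) gives $Ed(\hat Q_k,Q_k)\le4Ck4^{-k}$. Hence

$$\Pr(d(\hat Q_k,Q_k)\ge1/k)\le4Ck^24^{-k}.$$

Let $\kappa$ be the least integer not smaller than $k_1$ such that $Q_k\in B_k$ for all $k\ge\kappa$. The last inequality shows that $E\kappa^2<\infty$.

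*Conclusion.* For $k\ge\kappa$, the set $B_k$ is nonempty and lies within distance $2/k+d(Q_k,P)\to0$ of $P$. Since $g$ is continuous at $P$, for each fixed $u$ the conditions (12) hold for all large $k$. So there are infinitely many updates, and $Z_k\to g(P)$ almost surely.

We now bound the variation of $(Z_k)$. The steps $k<\kappa$ contribute at most $\kappa^2$. An update at a step $k\ge\kappa$, preceded by $u$ others, satisfies $|Z_k-g(Q_k)|\le2^{-u}$. The first such update therefore contributes at most $\kappa+|g(P)|+V+1$, and all later ones together at most $V+4$. Thus

$$\sum_{k\ge1}|Z_k-Z_{k-1}|\le\kappa^2+\kappa+|g(P)|+2V+5 .$$

The right side is integrable, which proves (3). ■

**Proof of Corollary 1.** Let $m_j\uparrow m$ with $\bar m\in\mathcal F$. The vectors $\int x\,dm_j$ have variation at most $\int|x|\,dm$, and the numbers $1/|m_j|$ decrease. Hence the means of $\bar m_j$ have finite variation, and they tend to the mean of $\bar m$. It follows that $\mathcal F$ is stable and that (6) holds for locally Lipschitz $G$. Theorem 1 applies, with the coordinates as the $h_i$ and $w(x)=|x|$.

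Conversely, suppose that $G$ is not Lipschitz in any neighbourhood of some $a\in O$. For each $r\ge1$, choose distinct $a_r,b_r\in O$ within $2^{-r}$ of $a$ such that

$$|G(a_r)-G(b_r)|\ge2^r|a_r-b_r| .$$

Form a sequence $(z_j)$ whose $r$th stage consists of $\lceil2^{-r}/|a_r-b_r|\rceil$ trips from $a_r$ to $b_r$ and back, followed by a move to $a_{r+1}$. This stage adds at most $8\cdot2^{-r}$ to the variation of $(z_j)$, and at least 2 to that of $(G(z_j))$. Also, $z_j\to a$.

Put $e_j=|z_{j+1}-z_j|$, $m_1=\delta_{z_1}$ and

$$m_{j+1}=m_j+e_j|m_j|\,\delta_{y_j},\qquad y_j=z_{j+1}+\frac{z_{j+1}-z_j}{e_j},$$

with $m_{j+1}=m_j$ if $e_j=0$. By induction, $\bar m_j$ has mean $z_j$. The masses $\prod_{i<j}(1+e_i)$ and the points $y_j$ are bounded. Thus $m_j\uparrow m$, where $\bar m$ has mean $a$, and (6) fails. By Proposition 2, the functional is not estimable. ■

**Proof of Theorem 2.** Define

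$$g_k(Q)=\max_{i\le k}Q\min(\varphi_i,k),\qquad Z_0=0,\qquad Z_k=g_k(\hat P_k).$$

Fix a record with $g(P)<\infty$, and take $m_j\uparrow m$ from Proposition 1. By (5),

$$E|Z_k-g_k(\bar m_{J_k})|\le Ck^24^{-k}.$$

The numbers $a_k=\max_{i\le k}m_{J_k}\min(\varphi_i,k)$ are nonnegative and increase to $|m|g(P)$. Hence $g_k(\bar m_{J_k})=a_k/|m_{J_k}|$ tends to $g(P)$, and its variation is at most the constant $2|m|g(P)/|m_1|$. This proves (3). ■

**Proof of Corollary 2.** (a) Put $\Omega=\sup\omega_0$ and

$$\varphi_i=\frac i2I_{[x-1/i,\,x+1/i]}+\Omega-\omega_0(1/i)\ge0 .$$

For a distribution $P$ with density $f$ in the family,

$$f(x)-2\omega_0(1/i)\le P\varphi_i-\Omega\le f(x).$$

Thus $f(x)=\sup_iP\varphi_i-\Omega$, and Theorem 2 applies.

(b) Let $m$ have the standard normal density $f$, and let $m_j$ have the density $f(t)\big(1-\frac12e^{-j(t-x)^2}\big)$. Then $m_j\uparrow m$, and all the normalized densities are positive and analytic. Their values at $x$ tend to $f(x)/2$, contrary to Proposition 2. ■

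**Proof of Proposition 3.** For $m_j\uparrow m$ on $\{0,1\}$, put $z_j=\bar m_j\{1\}$ and $z=\bar m\{1\}$. Let $\Phi(M)$ be the supremum of

$$|z_1-z|+\sum_{j\ge1}|z_{j+1}-z_j| \tag{14}$$

over all such sequences with $|m|\le M|m_1|$. We first show that $\Phi(M)$ is the right side of (8).

By symmetry we may assume $z\ge z_1$. Then (14) equals $2\int_0^1u(t)\,dt$, where $u(t)$ is the number of steps with $z_j<t<z_{j+1}$. For almost every $t$, at least $u(t)-1$ steps cross $t$ downwards.

The masses at 0 and 1 are nondecreasing. Hence $\ln(|m_{j+1}|/|m_j|)$ is at least the integral of $1/(1-t)$ over an upward step, and at least the integral of $1/t$ over a downward step. Put $c=\min(M,4)$. Since $1/t+1/(1-t)\ge4\ge c$, we get

$$\begin{aligned}\ln M&\ge\int_{u\ge1}\Big[\frac1{1-t}+c(u(t)-1)\Big]dt\\&\ge c\int_0^1u(t)\,dt-\int_0^1\Big(c-\frac1{1-t}\Big)_+dt=c\int_0^1u(t)\,dt-(c-1-\ln c).\end{aligned}$$

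So $\Phi(M)\le2-2/c+(2/c)\ln(M/c)$, which is the right side of (8).

For $M\le4$, this bound is attained by $m_1=\delta_0$ and $m_j=\delta_0+(M-1)\delta_1$, $j\ge2$. For $M>4$, we add mass at one point at a time. We move $z_j$ from 0 to $\frac12$, then make round trips between $\frac12$ and $\frac12+\gamma$, and finally move to $\frac34$. The first and last moves each double the mass. A round trip multiplies it by $(1+2\gamma)/(1-2\gamma)$ and adds $2\gamma$ to (14). Making as many trips as $M$ allows and letting $\gamma\to0$, we approach the bound.

Now let $T$ be unbiased on $\mathcal C_M$, and take a sequence with $|m|\le M|m_1|$. Apply Lemma 2 to $T-z$ and $g-z$. Only records in $\mathcal C_M$ are involved. Splitting $E|T-z|$ over $A_1$ and the sets $A_{j+1}\setminus A_j$, we see that it is at least (14) minus $2\sum\eta_j$. As the $\eta_j$ are arbitrary, the left side of (8) is at least $\Phi(M)$.

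For the reverse inequality, fix a large $l$ and take $Z_k=\hat P_{k+l}\{1\}$ in (2). By Proposition 1 and (5), this estimate is unbiased for all binary records. On $\mathcal C_M$, formulas (4), (5) and (10) give

$$E|T-P\{1\}|\le\Phi\Big(\frac{M}{1-M/s_l}\Big)+2C_M\sum_{k\ge l}4^{-k}.$$

The right side tends to $\Phi(M)$ as $l\to\infty$. ■

**Proof of Proposition 4.** (a) In Lemma 2 take $m_1=\delta_1$, $m_j=\delta_0+\delta_1$ for $j\ge2$, and $\eta_1=\frac14$. Then $E(T;A_1)\ge\frac34$, while $ET=\frac12$.

(b) Take $m_j=\delta_0+(1-2^{-j})\delta_1$ and $\eta_j=2^{-j^2}$. Then $g(\bar m)-g(\bar m_j)\ge2^{-j-2}$. By (11) and Hölder's inequality,

$$2^{-j-2}-\eta_j\le E(T;A_j^c)\le(E|T|^p)^{1/p}\,\eta_j^{1-1/p}.$$

Letting $j\to\infty$ shows that $E|T|^p=\infty$ for every $p>1$.

(c) Since $\Phi$ is unbounded, the proof of Proposition 3 provides, for each $r\ge1$, a chain on a countable space with $E|T|>2^r$. Choose $b_r$ so that $E(|T|;\tau\le b_r)>2^r$ for this chain.

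Define a new chain which, from its starting point, selects $r$ with probability $2^{-r}$, follows the $r$th chain for $b_r$ steps, and then enters a common absorbing state. Its state records $r$ and the elapsed time. Absorption is certain from every state, so the chain is positive Harris. From the chosen starting point,

$$E(|T|;\tau<\infty)\ge\sum_{r\ge1}2^{-r}2^r=\infty.\quad■$$

**Proof of Corollary 3.** Take the statistics $Z_k$ from the proof of the relevant theorem, and put

$$\rho_n=\sum_{k>n}E|Z_k-Z_{k-1}| .$$

Then $E|Z_n-g(P)|\le\rho_n\to0$. Apply (2) to the sequence $\theta_n,\theta_n,Z_n,Z_{n+1},\dots$ If $N=1$, the estimate equals $\theta_n$ and uses $n$ observations. For $k\ge2$, let $t_k\ge1$ bound the number of observations used when $N=k$. Choose the $p_k$ so that $\sum_{k\ge2}p_kt_k\le\delta_n$. This gives the assertions on the expected sample size and on $\Pr(T_n\ne\theta_n)$. Finally, by (4), $T_n$ is unbiased and

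$$E|T_n-g(P)|\le E|\theta_n-g(P)|+E|Z_n-\theta_n|+\rho_n\le2E|\theta_n-g(P)|+2\rho_n.\quad■$$
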